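# Standard Errors for Knowledge Graph Edges from a Single Co-occurrence Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinical knowledge graphs are often built from one pooled co-occurrence matrix. The sampling variance of an edge depends on three-way co-occurrences, which the expected matrix does not determine. We show that this variance can nevertheless be estimated from the sampling noise of the matrix. Suppose there are $d$ codes and $N$ events, with $d^{1+\delta}\le N\le d^{2-\delta}$ and a fixed window of size at least two. A weighted triangle count in the spectral residual of the matrix then gives consistent standard errors and asymptotically normal studentized statistics for spectrally smoothed edge weights. The stationary latent topic process need not be Gaussian, Markov, log-linear or low-rank. We require code probabilities at most $d^{-1+o(1)}$, slow variation within a window, memory at most $d^{1-\delta}$, and regularity conditions on the tested codes. When each patient's topic is constant, the relative error of the variance estimator is at most $\sqrt{d/N}+\sqrt N/d$, up to a factor $d^{o(1)}$. A lower bound for cohorts with records of lengths two and three shows that this rate cannot be improved in general. For those cohorts, no consistent standard error exists once $N$ is of order $d^2$ or larger.

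*Keywords:* summary-level data, variance estimation, topic models, signed triangles, minimax lower bound

## 1 Introduction

Hospitals can rarely share electronic health records (EHR), but they can often share a matrix that counts how often two codes occur close together. Knowledge graphs (KGs) are built from low-rank approximations of this matrix or of its pointwise mutual information (PMI). To decide which edges are real, an analyst needs standard errors computed from the same matrix.

Xu, Gan, Zhou, Shen, Lu and Cai (2023) formulated this problem in a Gaussian version of the log-linear topic model of Arora et al. (2016). They proved entrywise asymptotic normality of a low-rank PMI estimator and gave two variance estimators. One needs each patient's own matrix. The other uses only the pooled matrix, and is derived under the global null hypothesis that all events are independent. Their upper and lower bounds on the signal strength force the PMI to vanish, and are compatible only when the number of events is at least of order $d^{20}$.

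When dependence does not vanish, the variance is a new unknown. The codes around an occurrence of $w$ share a topic, so the variance of an edge at $w$ involves the probability of seeing $w$ together with two other codes. Two populations can have the same expected co-occurrence matrix and different edge variances. It would therefore seem that valid standard errors require patient-level data or a fully specified model.

We show that neither is required for a large class of topic models, provided the matrix is sparse. Three codes that occur together raise three cells at once, and these triangles can be detected in aggregate. As the matrix fills up, they are masked by chance triangles. In the worst case, the variance becomes harder to estimate as the sample grows beyond $d^{3/2}$ events.

### 1.1 Our Contributions

First, we construct a variance estimator from the pooled matrix and the record lengths. Under Assumptions 1–4 below, which include $d^{1+\delta}\le N\le d^{2-\delta}$, it is consistent for linear statistics of a row (Theorem 1). It also gives asymptotically exact confidence intervals for a spectrally smoothed edge weight whose embedding space is estimated from the same matrix (Theorem 2). The dependence between codes may be of constant order, and its law is otherwise unknown.

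Second, we determine the worst-case accuracy of such an estimator. For topics that are constant within a patient, our relative error is, up to a factor $d^{o(1)}$,
$$\rho=\sqrt{d/N}+\sqrt N/d .$$
Theorem 3 gives a lower bound of order $\min\{1,\rho\}$ when records have lengths two and three. It holds within the log-linear model with an unspecified discourse law, even if the expected matrix is known. The exponent 2 is therefore sharp over the class of record lengths that we allow.

Several ingredients have precedents. Signed triangle counts were used to detect latent geometry by Bubeck et al. (2016), and for random intersection graphs by Brennan, Bresler and Nagaraj (2020). Those tests are global and are centered at a known edge density. Here the count is rooted at one code, and its center is an unknown matrix of unrestricted rank. We control that matrix through its nuclear norm, as in Chatterjee (2015), and use a decoupling related to leave-one-out analysis (Abbe et al., 2020).

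Bresler et al. (2025) showed that uniformly random triples can be recovered from their pairwise counts below about $d^{3/2}$ triples, and not above. Our estimator does not recover triples and works beyond that point. Noise levels can also be estimated by splitting a corpus (Yin, 2018), but that requires more than one matrix.

### 1.2 Paper Organization

Section 2 describes the model and the procedure. Section 3 states the assumptions and theorems, and Section 4 concludes. The proofs are in Supplementary Sections S1–S4. We report no numerical experiments.

## 2 Method

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Functions of symmetric matrices are defined spectrally, so $|M|=(M^2)^{1/2}$. Functions on $[d]$ are identified with vectors, $e_a$ is a coordinate vector, and $\circ$ is the entrywise product.

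All limits are as $d\to\infty$. We write $X\prec x$, or $X=O_\prec(x)$, if $\mathbb P(|X|>d^\epsilon x)\to0$ for every $\epsilon>0$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the window size. With $N$ events in total, put
$$m=N/d,\qquad \lambda=N/d^2,\qquad \rho=m^{-1/2}+\lambda^{1/2}.$$

### 2.2 Generation of the Records

Patient $i$ has a record of deterministic length $T_i\ge2$, and $N=\sum_iT_i$. Each patient carries an independent copy of a stationary sequence $(\pi_t)_{t\in\mathbb Z}$ of random probability vectors on $[d]$, called topics. Given all topics, the codes $w_t\sim\pi_t$ are independent. We index all $N$ positions by $t$ and omit the patient index.

The log-linear model is the case $\pi_t(a)\propto\exp\langle V_a,c_t\rangle$ with $V_a,c_t\in\mathbb R^p$. Xu et al. take $c_t$ to be a stationary Gaussian autoregression with marginal law $N(0,I_p/p)$ and coefficient $\sqrt\alpha$, where $\alpha=1-(\log d)/p^2$.

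Write $s\sim t$ if $s$ and $t$ are distinct positions of one record at distance at most $q$. The released matrix and its mean are
$$C=\sum_{(s,t):\,s\sim t}e_{w_s}e_{w_t}^\top,\qquad M=\mathbb EC .$$
Unlike Xu et al., we keep the pairs among the last $q$ positions of a record. Let $C_w$ and $M_w$ be row sums, and let $\bar C\in[N,2qN]$ be the deterministic sum of all entries. Then $M_w=\bar Cp_w$, where $p_w=\mathbb E\pi_0(w)$. We assume a known bound $\pi_t(a)\le K/d$.

### 2.3 Inferential Procedure

For a code $w$ and a score $\phi:[d]\to\mathbb R$, the mean score of the codes around $w$ and its estimator are
$$\theta(w,\phi)=\frac{e_w^\top M\phi}{M_w},\qquad \hat\theta=\frac{e_w^\top C\phi}{C_w}.$$

We next define an edge weight. When the law of $c_t$ is unspecified, $\langle V_w,V_{w'}\rangle$ is not identifiable, because an invertible linear map of the embeddings can be absorbed into $c_t$. We therefore define the edge through $M$.

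Fix a smooth even function $g:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Choose a deterministic cutoff $\mu\ge m/K$, and put
$$k(x)=\frac{1-g(x)}{x},\qquad F(A)=\mu^{-1}k(A/\mu).$$
The matrix $MF(M)M$ keeps the eigenvalues of $M$ larger than $2\mu$ in absolute value and discards those smaller than $\mu$. For $w\ne w'$, define
$$\ell=\frac{\bar C\;e_w^\top MF(M)Me_{w'}}{M_wM_{w'}}. \tag{1}$$
This is a spectrally smoothed version of $\exp\{\mathrm{PMI}(w,w')\}$. The two are equal when every nonzero eigenvalue of $M$ has absolute value at least $2\mu$. The hypothesis of no edge is $\ell=1$.

We have $\ell=\theta(w,\phi)=\theta(w',\phi')$ for the scores
$$\phi=F(M)Me_{w'}/p_{w'},\qquad \phi'=F(M)Me_w/p_w. \tag{2}$$

Let $W$ be the set of tested codes, either $\{w\}$ or $\{w,w'\}$. Let $B$ be $C$ with the rows and columns in $W$ set to zero, and put $y=Ce_w$ and $y'=Ce_{w'}$. We estimate the edge by
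$$\hat\ell=\frac{\bar C\;y^\top F(B)y'}{C_wC_{w'}}. \tag{3}$$

#### 2.3.1 The Patient-level Variance

With $\varphi=\phi-\theta(w,\phi)$, the asymptotic variance of $\hat\theta$ will be
$$\sigma^2(w,\phi)=M_w^{-2}\sum_t\mathbb E\Big[1\{w_t=w\}\Big(\sum_{s\sim t}\varphi(w_s)\Big)^2\Big]. \tag{4}$$

Call an ordered triple $(t,s,s')$ a *wedge* if $s\sim t$, $s'\sim t$ and $s\ne s'$. Call it *closed* if also $s\sim s'$. The squared terms in (4) can be estimated from row $w$ of $C$. The cross terms form a sum over wedges, which is not recorded in $C$.

Let $r$ be the number of wedges divided by the number of closed wedges, with $r=0$ if there are none. It depends only on the record lengths. For $q\ge2$ it is at most $2q^2$, and for long records it tends to $2(2q-1)/\{3(q-1)\}$. When topics vary slowly, the cross terms are approximated by $r\Gamma(\varphi)$, where
$$\Gamma(\varphi)=\sum_{(t,s,s')\ \mathrm{closed}}1\{w_t=w\}\varphi(w_s)\varphi(w_{s'}). \tag{5}$$
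Evaluating (5) still requires the records.

#### 2.3.2 Variance Estimation from the Summary Matrix

Put $\tau=K^2\sqrt m$, which exceeds the operator norm of the noise. Remove the large spectral components from both the row and the remaining matrix:
$$z=g(B/\tau)\,y,\qquad H=B\,g(B/\tau).$$
Our estimators of (5) and (4) are
$$\hat\Gamma(\varphi)=(\varphi\circ z)^\top H(\varphi\circ z),\qquad 
\hat\sigma_w^2(\varphi)=C_w^{-2}\Big\{\sum_aC_{wa}\varphi(a)^2+r\,\hat\Gamma(\varphi)\Big\}. \tag{6}$$

Informally, about $m$ triangles through $w$ come from closed wedges and about $\lambda m^2$ arise by chance. The chance triangles must be subtracted with error $o(m)$, although $M$ is known only to operator accuracy about $\sqrt m$. Filtering all three sides makes the bias a product of three errors, which the proof shows to be $O_\prec(\lambda m)$.

**Algorithm 1 (inference for one edge).**

1. Compute $\hat\ell$ from (3).
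2. Compute $\hat\phi=\bar CF(B)y'/C_{w'}$ and $\hat\phi'=\bar CF(B)y/C_w$. Clip their entries to $[-b,b]$, where $b=4q^2K^7$.
3. Set $\hat\sigma^2=\hat\sigma^2_w(\hat\phi-\hat\ell)+\hat\sigma^2_{w'}(\hat\phi'-\hat\ell)$.
4. Form the normal confidence interval with center $\hat\ell$ and standard error $\hat\sigma$.

## 3 Theoretical Properties

**Assumption 1 (Scaling).** The window $q\ge2$ and the constant $\delta>0$ are fixed, and $d^{1+\delta}\le N\le d^{2-\delta}$. Almost surely $\max_a\pi_t(a)\le K/d$, where $\log d\le K=d^{o(1)}$.

**Assumption 2 (Memory).** For every measurable $f$ with values in $[-1,1]$ and every $T\le\max_iT_i$,
$$\operatorname{Var}\sum_{t=1}^Tf(\pi_t,\dots,\pi_{t+2q})\le Td^{1-\delta}.$$

*Remark 1.* This holds for every topic process if all records have length at most $d^{1-\delta}$. For longer records it is a mixing condition.

**Assumption 3 (Tested codes).** Each tested code $w$ satisfies $p_w\ge1/(Kd)$ and $|M|_{ww}\le2qK^2\lambda$.

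*Remark 2.* Assumption 1 gives
$$\max_{a,a'}M_{aa'}\le2qK^2\lambda,\qquad \|M\|_*\le\sum_{s\sim t}\mathbb E\|\pi_s\|\|\pi_t\|\le2qKm. \tag{7}$$
Hence the condition on $|M|_{ww}$ fails for at most $d/K=o(d)$ codes. It holds for every code if $M$ is positive semidefinite, as it is for constant topics.

To measure topic drift within a window, put
$$\eta^2(w,\phi)=NM_w^{-2}\max_{|j|\le q}\mathbb E\big[\pi_0(w)\langle\phi,\pi_j-\pi_0\rangle^2\big].$$
For a row statistic, let $\sigma^2=\sigma^2(w,\phi)$ and $\eta^2=\eta^2(w,\phi)$. For an edge, let $\sigma^2$ and $\eta^2$ be the sums of these quantities over $(w,\phi)$ and $(w',\phi')$ from (2).

**Assumption 4 (Nondegeneracy and slow variation).** We have $\sigma^2\ge d^{-o(1)}/m$ and $\eta=o(\sigma)$.

*Remark 3.* Constant topics have $\eta=0$. More generally, suppose that $|\pi_j(a)-\pi_0(a)|\le\varepsilon\pi_0(a)$ for all $a$ and $|j|\le q$, outside an event of probability $d^{-3}$, where $\varepsilon\to0$. Off that event, $\langle\phi,\pi_j-\pi_0\rangle^2\le\varepsilon^2\operatorname{Var}_{\pi_0}\phi$ and $\operatorname{Var}_{\pi_j}\phi\ge(1-\varepsilon)\operatorname{Var}_{\pi_0}\phi$. Comparison with (4) gives $\eta=o(\sigma)$ for every nondegenerate score bounded by $d^{o(1)}$.

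*Remark 4.* Consider the Gaussian model of Xu et al. with $\log^2d\lesssim p\le d^{o(1)}$ and $\max_a\|V_a\|^2=O(p)$, so that the logits may have variance of constant order. Replace $\pi_t$ by the uniform law whenever $\max_a|\langle V_a,c_t\rangle|>\log^{3/4}d$. For $N\le d^2$, this changes the law of the data by less than any power of $d$ in total variation.

The modified model has $1/(Kd)\le\pi_t(a)\le K/d$ with $K=\exp(2\log^{3/4}d)$. Its $j$-step transition operator is positive semidefinite, with norm $\alpha^{j/2}$ on centered functions. This gives Assumptions 2 and 3. Remark 3 applies with $\varepsilon=O(\log d/p)$. Only the range of $N$ and the nondegeneracy of $\sigma^2$ remain to be assumed.

**Theorem 1.** Let $\phi$ be a deterministic score with $\|\phi\|_\infty\le d^{o(1)}$, and put $\hat\sigma^2=\hat\sigma_w^2(\phi-\hat\theta)$. Under Assumptions 1–4,
$$\frac{\hat\sigma^2}{\sigma^2}=1+O(\eta/\sigma)+O_\prec(\rho),\qquad \frac{\hat\theta-\theta(w,\phi)}{\hat\sigma}\xrightarrow{d}N(0,1).$$

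The same conclusions hold for the edge weight, whose scores are learned from $C$.

**Theorem 2.** Let $w\ne w'$ and $\mu\ge m/K$. Under Assumptions 1–4, the output of Algorithm 1 satisfies
$$\frac{\hat\sigma^2}{\sigma^2}=1+O(\eta/\sigma)+O_\prec(\rho),\qquad \frac{\hat\ell-\ell}{\hat\sigma}\xrightarrow{d}N(0,1).$$

No rank or eigengap condition is imposed on $M$. The next theorem shows that both terms in $\rho$ are necessary.

**Theorem 3.** Fix $q\ge2$, and suppose that half of the records have length 2 and half have length 3. There is $c>0$ such that, for all large $d$ and every $N$, there are two populations, codes $w\ne w'$ and a score $f$ with $\|f\|_\infty=1$ that satisfy the following.

1. Both populations are log-linear with $p\le4$, constant topics and $1/2\le d\pi_t(a)\le3/2$. They have the same positive semidefinite $M$ and satisfy Assumptions 2–4 with $\eta=0$.
2. For every estimator $\tilde\sigma^2$ of $\sigma^2=\sigma^2(w,f)$ computed from $C$, at least one of the two populations has
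$$\mathbb P\big(|\tilde\sigma^2/\sigma^2-1|\ge c\min\{1,\rho\}\big)\ge1/4 .$$

The same conclusions hold for the variance of the edge $(w,w')$ with $\mu=m/K$. If $N\ge d^2$, the length 3 may be replaced by any fixed $T\ge3$, with $c$ depending on $T$.

*Remark 5.* The lower bound uses the records of length two. We do not prove it for cohorts in which every record is long. It also does not exclude conservative intervals, or standard errors derived from a correctly specified discourse law.

## 4 Conclusion

Under Assumptions 1–4, one sparse co-occurrence matrix is enough to calibrate inference on an edge, although its expectation does not determine the required variance. In the worst case over the populations and record lengths considered here, this ceases to be possible at $N\asymp d^2$. Beyond that point, consistent standard errors need further assumptions or a richer release.

Our results concern one edge at a time. Simultaneous inference, vocabularies with very frequent codes, and a matching lower bound for uniformly long records remain open.

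# Supplementary Material

## S1 Preliminary Results

Assumptions 1–4 are in force in Sections S1–S3. They give
$$d^\delta\le m\le d,\qquad d^{-1}\le\lambda\le d^{-\delta},\qquad m\prec M_w\prec m,\qquad \max_a\|Me_a\|\prec\sqrt{\lambda m}.$$
We repeatedly use the conditional Markov inequality: if $\mathbb E(|X|\mid\mathcal H)\prec x$, then $X\prec x$. Conditioning on $\pi$ means conditioning on all topics.

We also use two published inequalities.

* **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $A_i$ be independent centered $d\times d$ matrices with $\|A_i\|\le2$. If both $\|\sum\mathbb EA_iA_i^\top\|$ and $\|\sum\mathbb EA_i^\top A_i\|$ are at most $v$, then $\mathbb P(\|\sum A_i\|\ge x)\le2d\exp\{-x^2/(2v+4x/3)\}$.
* **Berry–Esseen under finite dependence** (Chen and Shao, 2004). Let $Y_t$ be a centered $2q$-dependent sequence whose sum has variance $v$. The standardized sum is within $O(v^{-3/2}\sum_t\mathbb E|Y_t|^3)$ of $N(0,1)$ in Kolmogorov distance.

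### S1.1 Sums over Occurrences of a Code

**Lemma S1.** Let $\phi$ be deterministic with $\|\phi\|_\infty\prec1$. Put $\varphi=\phi-\theta(w,\phi)$ and $X=e_w^\top C\varphi$.

(a) Each of $C_w$, $X$, $\sum_aC_{wa}\varphi(a)^2$ and $\Gamma(\varphi)$ differs from its mean by $O_\prec(\sqrt m)$.

(b) With $\sigma=\sigma(w,\phi)$ and $\eta=\eta(w,\phi)$,
$$\sum_aM_{wa}\varphi(a)^2+r\,\mathbb E\Gamma(\varphi)=M_w^2\{\sigma^2+O(\eta\sigma+\eta^2)\}.$$

(c) For a row statistic, $X/(M_w\sigma)\xrightarrow{d} N(0,1)$. For an edge whose two scores are $O_\prec(1)$ in sup norm, $(X/M_w+X'/M_{w'})/\sigma\xrightarrow{d} N(0,1)$, where $X'$ is defined from $(w',\phi')$.

*Proof.* (a) Each quantity is a sum of boundedly many expressions
$$Z=\sum_t1\{w_t=w\}f(w_{t+j},w_{t+j'}),\qquad 0<|j|,|j'|\le q,\quad \|f\|_\infty\prec1,$$
where $t$ ranges over an interval in each record. Given $\pi$, the summands are $2q$-dependent with second moments $O_\prec(1/d)$. Together with Assumption 2, this gives
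$$\operatorname{Var}(Z\mid\pi)\prec m,\qquad \operatorname{Var}\mathbb E(Z\mid\pi)\prec Nd^{1-\delta}d^{-2}=md^{-\delta}. \tag{S1}$$

(b) Put $\gamma=\mathbb E[\pi_0(w)\langle\varphi,\pi_0\rangle^2]$ and $\epsilon=\eta^2M_w^2/N$. By stationarity and Cauchy–Schwarz, each wedge contributes
$$\mathbb E[\pi_t(w)\langle\varphi,\pi_s\rangle\langle\varphi,\pi_{s'}\rangle]=\gamma+O(\sqrt{\gamma\epsilon}+\epsilon).$$
The sum over all wedges thus differs from $r\,\mathbb E\Gamma(\varphi)$ by $O(N\sqrt{\gamma\epsilon}+N\epsilon)$.

Let $d_t\in[1,2q]$ be the number of neighbors of $t$. Conditional Jensen's inequality in (4) gives $M_w^2\sigma^2\ge\sum_td_t^2(\gamma/2-\epsilon)$. Hence $N\gamma\lesssim M_w^2(\sigma^2+\eta^2)$, which proves (b).

(c) Write $X=\sum_tX_t$ with $X_t=1\{w_t=w\}\sum_{s\sim t}\varphi(w_s)$. Since $\mathbb EX=0$, (S1) gives $\mathbb E(X\mid\pi)\prec\sqrt m\,d^{-\delta/2}$, which is negligible.

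Uniformly in $t\ne t'$, we have $\mathbb E(|X_t|\mid\pi)\prec d^{-1}$ and $\mathbb E(|X_tX_{t'}|\mid\pi)\prec d^{-2}$. Finite dependence and (S1) therefore give
$$\operatorname{Var}(X\mid\pi)=\sum_t\mathbb E(X_t^2\mid\pi)+O_\prec(\lambda)=M_w^2\sigma^2(w,\phi)+O_\prec(\sqrt m).$$
The conditional third absolute moments sum to $O_\prec(m)$, so the Berry–Esseen bound applies conditionally on $\pi$. For an edge, use the same argument for $X_t/M_w+X'_t/M_{w'}$, noting that $X_tX_t'=0$. ∎

### S1.2 Separating the Tested Rows

Let $\tilde\pi_t$ be $\pi_t$ conditioned on avoiding $W$. For large $d$, we have $\|\tilde\pi_t\|_\infty\le2K/d$ and $\|\tilde\pi_t-\pi_t\|\lesssim K/d$. Given $\pi$, draw independently
$$\tilde w_t\sim\tilde\pi_t,\qquad \beta_t\sim\mathrm{Bernoulli}(\pi_t(w)),\qquad\beta_t'\sim\mathrm{Bernoulli}(\pi_t(w')),$$
with $\beta_t'=0$ if $W=\{w\}$. Overwrite $\tilde w_t$ by $w$ if $\beta_t=1$, and otherwise by $w'$ if $\beta_t'=1$.

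The resulting data are within $K^2\lambda=o(1)$ of the true data in total variation, so we may work in this construction. Call each Bernoulli success a *mark*. With probability $1-O(K^2\lambda)$, no two marks lie at equal or neighboring positions.

Put $x_t=e_{\tilde w_t}$, $u_t=\sum_{s\sim t}x_s$ and $B_0=\sum_{s\sim t}x_sx_t^\top$. When the marks are separated in this way,
$$y=\sum_t\beta_tu_t,\quad y'=\sum_t\beta'_tu_t,\quad B=B_0+E,\quad E=-\sum_t(\beta_t+\beta_t')(x_tu_t^\top+u_tx_t^\top).$$
We take these formulas as definitions on the whole probability space, with $C_w=\mathbf 1^\top y$ and $C_{w'}=\mathbf 1^\top y'$.

Let $\mathcal H$ be the $\sigma$-field generated by $(\pi,\tilde w,\beta')$, and put
$$\bar y=\mathbb E(y\mid\mathcal H),\quad\xi=y-\bar y,\quad\Sigma=\operatorname{Cov}(y\mid\mathcal H),\quad M_1=\mathbb E(B_0\mid\pi).$$
Let $S$ be the coordinate projection onto the codes $\tilde w_s$ at marked positions and their neighbors. Then $E=SES$, $y=Sy$ and $y'=Sy'$. For $L>0$, let $\Pi_L$ be the spectral projection of $B_0$ onto eigenvalues of absolute value greater than $L/2$.

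**Lemma S2.** The following hold, as do their counterparts for $w'$.

(a) We have $\|B_0-M_1\|\prec\sqrt m$ and $\|M_1-M\|\prec\sqrt m\,d^{-\delta/2}$. With probability tending to one, $\|B_0-M\|\le\tau/4$.

(b) We have $\|E\|\prec1$, $\|y\|_\infty\prec1$ and $\|y\|\prec\sqrt m$.

(c) We have $\|\bar y-Me_w\|\prec\sqrt\lambda$ and $\|\Sigma\|\prec\lambda$. For any $\mathcal H$-measurable matrix $A$ of suitable shape,
$$\|A\xi\|\prec\sqrt\lambda\,\|A\|_F,\qquad \xi^\top A\xi\prec\lambda\|A\|_*. \tag{S2}$$

(d) For $L\in\{\tau,\mu\}$,
$$\|\Pi_LB_0\|_*\prec m,\qquad\operatorname{rank}\Pi_L\prec m/L,\qquad\|S\Pi_L\|^2\prec\lambda m/L.$$

*Proof.* (a) Split the ordered pairs $s\sim t$ into $4q$ families, each consisting of disjoint pairs. Given $\pi$, matrix Bernstein applies to each family with $v=2Km$. Thus $\|B_0-M_1\|=O_P(\sqrt{Km\log d})=o_P(\tau)$.

Let $M^\pi=\sum_{s\sim t}\pi_s\pi_t^\top$. Then $\|M_1-M^\pi\|\prec Nd^{-3/2}=\sqrt{\lambda m}$. By Assumption 2, each entry of $M^\pi$ has variance at most $\lambda d^{-1-\delta+o(1)}$. Hence
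$$\|M^\pi-M\|_F^2\prec md^{-\delta},\qquad\|(M^\pi-M)e_w\|^2\prec\lambda d^{-\delta}. \tag{S3}$$
These bounds prove (a).

(b) There are $O_\prec(m)$ marks. Given the marks and $\pi$, the number of appearances of any one code at marked positions and their neighbors is a sum of independent indicators with mean $O_\prec(\lambda)$. By Chernoff's bound, the largest of these $d$ numbers is $O_\prec(1)$. This bounds $\|y\|_\infty$ and the absolute row sums of $E$. Finally, $\|y\|^2\le\|y\|_\infty\|y\|_1\prec m$.

(c) Write $\bar y=\sum_sc_sx_s$, where $c_s=\sum_{t\sim s}\pi_t(w)\le2qK/d$. Then
$$\mathbb E\Big\|\sum_sc_s(x_s-\tilde\pi_s)\Big\|^2\prec\lambda,\qquad\Big\|\sum_sc_s(\tilde\pi_s-\pi_s)\Big\|\prec\lambda,\qquad\sum_sc_s\pi_s=M^\pi e_w .$$
With (S3), this proves the first claim.

The matrix $\sum_sx_sx_s^\top$ is diagonal and holds the code counts, so Chernoff's bound gives it norm $O_\prec(m)$. Also
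$$\Sigma\preceq\frac Kd\sum_tu_tu_t^\top\preceq\frac{4q^2K}{d}\sum_sx_sx_s^\top .$$
Thus $\|\Sigma\|\prec\lambda$. Taking conditional expectations gives (S2), using a singular value decomposition of $A$ for the second bound.

(d) For large $d$ we have $L\ge\tau$. By (a) and Weyl's inequality, each singular value of $B_0$ above $L/2$ is at most twice the corresponding singular value of $M$. Now (7) gives the first two bounds. Averaging over the marks gives
$$\mathbb E(\|S\Pi_L\|_F^2\mid\pi,\tilde w)\lesssim\frac Kd\sum_s\|\Pi_Lx_s\|^2\prec\lambda\operatorname{rank}\Pi_L .\qquad∎$$

### S1.3 Perturbation of Spectral Filters

Let $f$ be one of $g(x)$, $xg(x)$ and $k(x)$. Each has the form $c_0+c_1x$ on $[-1,1]$. Each lies in $L^2$ together with its first three derivatives, so $f(x)=\int e^{i\omega x}\hat f(\omega)\,d\omega$ with $\int(1+\omega^2)|\hat f|<\infty$. For symmetric matrices $A$ and $A_0$, Duhamel's formula gives
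$$f(A)-f(A_0)=\int i\omega\hat f(\omega)\int_0^1e^{i\omega xA}(A-A_0)e^{i\omega(1-x)A_0}\,dx\,d\omega. \tag{S4}$$
In particular, $\|f(A)-f(A_0)\|\lesssim\|A-A_0\|$.

**Lemma S3.** Suppose $\|E\|\le L/4$. Put $\epsilon=\|E\Pi_L\|/L$ and $\Delta=f(B/L)-f(B_0/L)-c_1E/L$. Then $\|\Delta\|\lesssim\epsilon$, and for all vectors $u,v$,
$$|u^\top\Delta v|\lesssim\epsilon\big(\|\Pi_Lu\|\|v\|+\|u\|\|\Pi_Lv\|+\epsilon\|u\|\|v\|\big).$$

*Proof.* Let $Q$ be the spectral projection of $B$ onto eigenvalues of absolute value greater than $L$. Since $f$ is affine on $[-1,1]$, we have $(I-Q)\Delta(I-\Pi_L)=0$. Therefore
$$\Delta=Q\Delta+(I-Q)\Delta\Pi_L .$$
By (S4), $\|Q\Delta\|\lesssim\|QE\|/L$ and $\|\Delta\Pi_L\|\lesssim\epsilon$.

We compare the projections by the Davis–Kahan argument. For $Y=Q(I-\Pi_L)$, we have $BY-YB_0=QE(I-\Pi_L)$. Hence $L\|Y\|\le(L/2)\|Y\|+\|QE\|$, that is, $\|Y\|\le2\|QE\|/L$. It follows that
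$$\|QE\|\le\|\Pi_LE\|+\|Y\|\|E\|\le L\epsilon+\|QE\|/2 .$$
Thus $\|QE\|\le2L\epsilon$ and $\|Qu\|\le\|\Pi_Lu\|+4\epsilon\|u\|$. Substituting into the decomposition of $\Delta$ proves both claims. ∎

## S2 Consistency of the Variance Estimator

### S2.1 Recovery of the Triangle Sum

**Proposition S4.** Let $\varphi$ be $\mathcal H$-measurable with $\|\varphi\|_\infty\prec1$. For any random scalar $c\prec1$,
$$\hat\Gamma(\varphi-c)=\Gamma(\varphi-c)+O_\prec(m\rho).$$

*Proof.* The difference $\hat\Gamma(\varphi-c)-\Gamma(\varphi-c)$ is a quadratic polynomial in $c$. It suffices to bound it at $c=0,\pm1$, so we may take $c=0$. Put
$$D=\operatorname{diag}(\varphi),\qquad G_0=g(B_0/\tau),\qquad H_0=B_0G_0,\qquad\Pi=\Pi_\tau .$$
Then $\|H_0\|\le2\tau$, $\operatorname{rank}\Pi\prec\sqrt m$, and $I-G_0=(I-G_0)\Pi$.

*Step 1: replacing $B$ by $B_0$.* Since $\|\bar y\|\prec\sqrt{\lambda m}$, (S2) gives, for every $\mathcal H$-measurable $A$,
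$$\|\Pi Ay\|\prec\|A\|\sqrt{\lambda m}. \tag{S5}$$

Apply Lemma S3 with $L=\tau$, so that $\epsilon\prec1/\tau$, and write
$$g(B/\tau)=G_0+\Delta_1,\qquad H=H_0+E+\tau\Delta_2 .$$
Expand $\hat\Gamma(\varphi)=y^\top g(B/\tau)DHDg(B/\tau)y$. Terms containing at least two factors from $\Delta_1,E,\Delta_2$ are $O_\prec(m/\tau)$, by operator norm bounds. Terms whose only such factor is $\Delta_1$ or $\Delta_2$ are $O_\prec(m\sqrt\lambda+m/\tau)$, by Lemma S3 and (S5).

Since $\|G_0y-y\|\le\|\Pi y\|\prec\sqrt{\lambda m}$, the term containing only $E$ equals $y^\top DEDy+O_\prec(m\sqrt\lambda)$. Moreover,
$$y^\top DEDy\prec\sum_t(\beta_t+\beta'_t)\,x_t^\top y\prec\lambda m .$$
For the last bound, condition on $\pi$ and on separated marks. The sum then counts coincidences of codes among $O_\prec(m^2)$ pairs of distinct positions, each of probability at most $2K/d$. We conclude that
$$\hat\Gamma(\varphi)=y^\top Uy+O_\prec(m\rho),\qquad U=G_0DH_0DG_0, \tag{S6}$$
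where $U$ is $\mathcal H$-measurable.

*Step 2: removing the unknown mean.* By Lemma S2(a), $\|G_0M\|\le3\tau$ with probability tending to one. Factor $M=|M|^{1/2}\operatorname{sgn}(M)|M|^{1/2}$, and note that $\|G_0|M|\|=\|G_0M\|$. Assumption 3 gives
$$\|G_0Me_w\|^2\le\|G_0|M|G_0\|\;|M|_{ww}\le3\tau|M|_{ww}\prec\tau\lambda .$$
Lemma S2(c) then yields $\|G_0\bar y\|^2\prec\tau\lambda$. Therefore
$$\bar y^\top U\bar y\prec\tau^2\lambda\prec\lambda m,\qquad \xi^\top U\bar y\prec\sqrt\lambda\,\|U\bar y\|\prec\lambda m .$$

*Step 3: removing the filters.* Put $A=DB_0D$. The matrix $U-DH_0D$ has rank at most $2\operatorname{rank}\Pi$ and norm $O_\prec(\tau)$. Also $\|H_0-B_0\|_*\le\|\Pi B_0\|_*\prec m$. Hence $\|U-A\|_*\prec m$. By (S2) and Step 2,
$$y^\top Uy=\xi^\top A\xi+O_\prec(\lambda m). \tag{S7}$$

*Step 4: evaluating the quadratic form.* Write $\xi=\sum_t\varepsilon_tu_t$, where $\varepsilon_t=\beta_t-\pi_t(w)$. Given $\mathcal H$, the sum of the terms with $t\ne t'$ in $\xi^\top A\xi$ has mean zero and variance at most $2\operatorname{tr}(A\Sigma A\Sigma)\le2\|\Sigma\|^2\|A\|_F^2$. We have
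$$\|B_0\|_F\le\|M\|_*+\sqrt d\,\|B_0-M\|\prec\sqrt N .$$
So this sum is $O_\prec(\lambda\sqrt N)=O_\prec(m\sqrt\lambda)$.

The remaining terms are
$$\sum_t\varepsilon_t^2\sum_{s\sim t,\ s'\sim t}\varphi(\tilde w_s)\varphi(\tilde w_{s'})\,x_s^\top B_0x_{s'}.$$
Write $x_s^\top B_0x_{s'}=1\{s\sim s'\}+R_{ss'}$. Here $R_{ss'}\ge0$ counts the ordered neighboring pairs, other than $(s,s')$, that carry the codes $(\tilde w_s,\tilde w_{s'})$.

Given $\pi$, a pair disjoint from $\{s,s'\}$ contributes with probability at most $(2K/d)^2$. Each of the $O(1)$ other pairs contributes with probability at most $2K/d$. Thus $\mathbb E(R_{ss'}\mid\pi)\lesssim K^2\lambda$.

Given $\pi$, the variable $\varepsilon_t$ is independent of $R_{ss'}$ and has second moment at most $K/d$. The total contribution of the $R_{ss'}$ is therefore $O_\prec(\lambda m)$. Finally, $\mathbb E\sum_t|\varepsilon_t^2-\beta_t|\prec\lambda$. When the marks are separated, it follows that
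$$\xi^\top A\xi=\Gamma(\varphi)+O_\prec(m\sqrt\lambda).$$
Combining this with (S6) and (S7) completes the proof. ∎

### S2.2 Proof of Theorem 1

Put $\varphi=\phi-\theta$ and $\hat\varphi=\phi-\hat\theta$. Lemma S1(a) gives $C_w/M_w=1+O_\prec(m^{-1/2})$ and $\hat\theta-\theta=X/C_w\prec m^{-1/2}$.

For any two scores $\varphi_1,\varphi_2$ that are $O_\prec(1)$ in sup norm, the definitions give
$$|\Gamma(\varphi_1)-\Gamma(\varphi_2)|+\sum_ay_a|\varphi_1(a)^2-\varphi_2(a)^2|\prec\sum_ay_a|\varphi_1(a)-\varphi_2(a)|. \tag{S8}$$
For $\hat\varphi$ and $\varphi$, the right side is $O_\prec(\sqrt m)$. Proposition S4 and Lemma S1(a) now give
$$C_w^2\hat\sigma_w^2(\hat\varphi)=\sum_aM_{wa}\varphi(a)^2+r\,\mathbb E\Gamma(\varphi)+O_\prec(m\rho). \tag{S9}$$

By Lemma S1(b), $\hat\sigma^2=\sigma^2+O(\eta\sigma+\eta^2)+O_\prec(\rho/m)$. Assumption 4 gives the stated relative error, which tends to zero because $\rho\le2d^{-\delta/2}$. Lemma S1(c) and Slutsky's theorem give the normal limit. ∎

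## S3 Asymptotic Normality of the Edge Estimator

We prove Theorem 2. Since $0\preceq F(M)M=I-g(M/\mu)\preceq M^2/\mu^2$, (7) bounds every entry of $F(M)M$ in absolute value by $4q^2K^6/d$. The scores (2) are thus bounded by the clipping level $b$, and $|\ell|\le b$.

Write $F_0=F(B_0)$, $F_*=F(M)$, $y_*=Me_w$ and $y_*'=Me_{w'}$. Lemma S2 and (S4) give
$$\|F_0\|_F\prec m^{-1},\qquad\|F_0-F_*\|\prec m^{-3/2},\qquad\|S\Pi_\mu\|\prec\sqrt\lambda,\qquad\|F_0(y'-y_*')\|\prec\sqrt\lambda/m. \tag{S10}$$
In particular, $\|\Pi_\mu y\|+\|\Pi_\mu y'\|\prec\sqrt{\lambda m}$. Lemma S3 applies with $L=\mu$ and $\epsilon\prec\sqrt\lambda/m$. Uniformly in $u$, it gives
$$u^\top\{F(B)-F_0\}y'\prec\sqrt\lambda\,m^{-3/2}\big(\|\Pi_\mu u\|+\sqrt\lambda\,\|u\|\big). \tag{S11}$$

### S3.1 Linear Expansion

By (S11), $y^\top F(B)y'=y^\top F_0y'+O_\prec(\lambda/m)$. Lemma S2(c) gives $(y-y_*)^\top v\prec\sqrt\lambda\|v\|$ for $\mathcal H$-measurable $v$, and symmetrically for $y'$. With (S10), this yields
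$$y^\top F_0y'=y_*^\top F_0y_*'+(y-y_*)^\top F_*y_*'+y_*^\top F_*(y'-y_*')+O_\prec(\lambda/m).$$

It remains to replace $F_0$ in the first term. Lemma S2(a) and (S4) give
$$y_*^\top\{F(M_1)-F_*\}y_*'\prec\lambda m^{-1/2}d^{-\delta/2}.$$

Put $R=B_0-M_1$, and apply (S4) to $y_*^\top\{F_0-F(M_1)\}y_*'$. Replacing $e^{i\omega xB_0/\mu}$ by $e^{i\omega xM_1/\mu}$ changes the result by $O(\|y_*\|\|y_*'\|\|R\|^2/\mu^3)=O_\prec(\lambda/m)$.

What remains is $\mu^{-2}$ times an integral, against a finite measure, of forms $u^\top Rv$. Here $u$ and $v$ are $\pi$-measurable complex vectors with norms $\|y_*\|$ and $\|y_*'\|$. Splitting into families of disjoint pairs gives
$$\mathbb E(|u^\top Rv|^2\mid\pi)\lesssim K^2\lambda\|u\|^2\|v\|^2 .$$
This part is therefore also $O_\prec(\lambda/m)$.

Now multiply by $\bar C/(M_wM_{w'})\prec1/\lambda$ and use (2):
$$\hat\ell\,\frac{C_wC_{w'}}{M_wM_{w'}}=\ell+\frac{(y-y_*)^\top\phi}{M_w}+\frac{(y'-y_*')^\top\phi'}{M_{w'}}+O_\prec(m^{-1/2}d^{-\delta/2}).$$
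Both linear terms, and both relative errors of the row sums, are $O_\prec(m^{-1/2})$. Since $y_*^\top\phi=\ell M_w$ and $y_*'^\top\phi'=\ell M_{w'}$, expanding the ratio gives
$$\hat\ell-\ell=X/M_w+X'/M_{w'}+O_\prec(m^{-1/2}d^{-\delta/2}).$$
By Lemma S1 and Assumption 4, $(\hat\ell-\ell)/\sigma\xrightarrow{d} N(0,1)$ and $\hat\ell-\ell\prec m^{-1/2}$.

### S3.2 Effect of Estimating the Scores

Let $\phi_0$ be $\bar CF_0y'/C_{w'}$ clipped to $[-b,b]$. It is $\mathcal H$-measurable, so Proposition S4 applies to $\phi_0-\hat\ell$. We compare $\phi_0$ first with $\hat\phi$ and then with $\phi$.

Put $v=(\bar C/C_{w'})\{F(B)-F_0\}y'$, so that $|\hat\phi-\phi_0|\le|v|$ entrywise. Since $\bar C/C_{w'}\prec d=m/\lambda$, (S11) gives, uniformly over unit vectors $u$,
$$u^\top v\prec\frac{\|\Pi_\mu u\|}{\sqrt{\lambda m}}+m^{-1/2}.$$
We have $\|\Pi_\mu S\|\prec\sqrt\lambda$ and $\max_a\|\Pi_\mu e_a\|\le2\max_a\|B_0e_a\|/\mu\prec m^{-1/2}$. Hence
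$$\|Sv\|\prec m^{-1/2},\qquad\|v\|_\infty\prec\frac1{m\sqrt\lambda}+m^{-1/2}.$$

Next, (S5), Lemma S3 and Lemma S2(d) give
$$\|z-y\|\lesssim\|\Pi_\tau y\|+\frac{\|E\Pi_\tau\|}{\tau}\|y\|\prec\sqrt{\lambda m}.$$
It follows that
$$\|v\circ z\|\le\|y\|_\infty\|Sv\|+\|v\|_\infty\|z-y\|\prec\rho .$$
Since $\|H\|\le2\tau$ and $\|z\|\prec\sqrt m$, we obtain
$$\hat\Gamma(\hat\phi-\hat\ell)=\hat\Gamma(\phi_0-\hat\ell)+O_\prec(m\rho)=\Gamma(\phi_0-\hat\ell)+O_\prec(m\rho). \tag{S12}$$

Clipping does not increase the distance to $\phi$. By (S10) and $C_{w'}/M_{w'}=1+O_\prec(m^{-1/2})$,
$$\|\phi_0-\phi\|\prec d\sqrt\lambda/m=\lambda^{-1/2}.$$
Therefore
$$\mathbb E\Big(\sum_ay_a|\phi_0(a)-\phi(a)|\ \Big|\ \mathcal H\Big)\le\|\bar y\|\,\|\phi_0-\phi\|\prec\sqrt m .$$
Also $\sum_ay_a|\hat\phi(a)-\phi_0(a)|\le\|y\|\|Sv\|\prec1$ and $C_w|\hat\ell-\ell|\prec\sqrt m$.

These bounds, with (S8), (S12) and Lemma S1(a), prove (S9) for $\hat\varphi=\hat\phi-\hat\ell$ and $\varphi=\phi-\ell$. The same holds for $w'$. Adding the two rows and applying Lemma S1(b) gives
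$$\hat\sigma^2=\sigma^2+O(\eta\sigma+\eta^2)+O_\prec(\rho/m).$$
Assumption 4, Section S3.1 and Slutsky's theorem complete the proof of Theorem 2. ∎

## S4 Lower Bound

We prove Theorem 3 by Le Cam's two-point method, with moment matching against a Poisson background. Let there be $n$ records of length 2 and $n$ records of fixed length $T\ge3$. Constants may depend on $T$.

### S4.1 Two Populations

Choose $f:[d]\to\{0,\pm1\}$ with $f(w)=0$, $f(w')=1$, $\sum_af(a)=0$, and at most two zeros. Put $\psi=e_w-\mathbf 1/d$. The vectors $\mathbf 1$, $\psi$ and $f$ are orthogonal. Each patient has the constant topic
$$\pi=\frac1d\Big(\mathbf 1+\frac{\zeta_1}{4}\psi+\frac{\zeta_2}{4}f\Big).$$
Under $P_h$, for $h\in[0,1]$, the variable $\zeta_1$ is a fair sign. Given $\zeta_1$, the variable $\zeta_2$ is a fair sign with probability $(1+h\zeta_1)/2$ and is zero otherwise.

The entries of $d\pi$ lie in $[1/2,3/2]$ and are constant on at most four fixed classes of codes. The model is thus log-linear, with class indicators as embeddings. The first two moments of $(\zeta_1,\zeta_2)$ do not depend on $h$, and
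$$M=\frac{\bar C}{d^2}\Big(\mathbf 1\mathbf 1^\top+\frac{\psi\psi^\top}{16}+\frac{ff^\top}{32}\Big),\qquad p_a=\frac1d,\qquad\theta(w,f)=0 .$$

The squared terms in (4) sum to a quantity of order $m$ that does not depend on $h$. There are order $N$ wedges, and each contributes
$$\mathbb E_h[\pi(w)\langle f,\pi\rangle^2]=\frac{\|f\|^4}{16d^3}\Big\{\frac12+\frac{h(1-1/d)}8\Big\}.$$
Thus $\sigma_h^2\asymp1/m$, and for some $c_1>0$,
$$\sigma_h^2/\sigma_0^2\ge1+c_1h. \tag{S13}$$

For $\mu=m/K$ and large $d$, the matrix $F(M)M$ is the projection onto the span of $\mathbf 1$ and $f$. The scores (2) are then $\phi=\mathbf 1+df/\|f\|^2$ and $\phi'=\mathbf 1$, and $\ell=1$. The edge variance is $(d/\|f\|^2)^2\sigma^2(w,f)$, so it suffices to treat $\sigma^2(w,f)$. Part 1 of the theorem follows.

### S4.2 Distance between the Summary Matrices

Let $\nu_j=\mathbb E_h\pi^{\otimes j}-\mathbb E_0\pi^{\otimes j}$ be the difference between the laws of $j$ codes from one patient. Then $\nu_j=0$ for $j\le2$, and
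$$\nu_j=h\,\mathbb E_0[\zeta_1(2\zeta_2^2-1)\pi^{\otimes j}].$$
Changing the sign of $\zeta_1$ moves $\pi$ by at most $1/(2d)$ in Euclidean norm, while $\|\pi\|\lesssim d^{-1/2}$. Hence
$$\|\nu_j\|_2\lesssim h\,d^{-(j+1)/2}\qquad(3\le j\le T). \tag{S14}$$

Let $\mathrm{TV}$ be the total variation distance between the laws of $C$ under $P_0$ and $P_h$. The short records have the same law under both. For one long record, the chi-square divergence is at most $(2d)^T\|\nu_T\|_2^2\lesssim h^2/d$. Pinsker's inequality for the complete data gives
$$\mathrm{TV}\lesssim h\sqrt m. \tag{S15}$$

For a second bound, replace the number of short records by $n'\sim\mathrm{Poisson}(n/2)$. The total count reveals $n'$. On $\{n'\le n\}$, which has probability at least $1/2$, adding $n-n'$ fresh short records restores the original experiment. So $\mathrm{TV}$ is at most twice the distance in the Poisson experiment.

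In that experiment, the short records contribute independent Poisson counts to the unordered cells $e=\{a,a'\}$, including those with $a=a'$. Their means satisfy $\Lambda_e\gtrsim\lambda$. Call their joint law $\mathcal P$, and let $\nabla_e$ be the operator that shifts cell $e$ by one, minus the identity.

For a multi-index $\mathbf j$, the signed measure $\nabla^{\mathbf j}\mathcal P$ is the corresponding derivative of $\mathcal P$ in its means. Its density with respect to $\mathcal P$ is a product of Charlier polynomials. These densities are orthogonal in $L^2(\mathcal P)$, with squared norms
$$\prod_ej_e!\,\Lambda_e^{-j_e}. \tag{S16}$$
To see this, note that the likelihood ratios of Poisson means $\Lambda+x$ and $\Lambda+x'$ against $\Lambda$ have inner product $e^{xx'/\Lambda}$, and differentiate at zero.

Now change the long records from $P_0$ to $P_h$ one at a time. Convolution with the other long records cannot increase total variation. Each change therefore costs at most the total variation norm of
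$$\sum_{a\in[d]^T}\nu_T(a)\prod_{s<t,\ s\sim t}\big(I+\nabla_{\{a_s,a_t\}}\big)\mathcal P .$$
Expand the product over subsets $\mathcal A$ of the pairs of neighboring positions. If $\mathcal A$ covers $j$ positions, summing out the other codes replaces $\nu_T$ by $\nu_j$.

Terms with $|\mathcal A|\le1$ vanish. If $|\mathcal A|\ge2$, then $j\ge3$, and each multi-index of cells arises from only boundedly many assignments of the $j$ codes. By Cauchy–Schwarz, orthogonality, (S14) and (S16), the term for $\mathcal A$ has total variation norm $O(hd^{-2}\lambda^{-|\mathcal A|/2})$. Summing over the $n\lesssim\lambda d^2$ replacements gives
$$\mathrm{TV}\lesssim h\sum_{\mathcal A:\,|\mathcal A|\ge2}\lambda^{1-|\mathcal A|/2}. \tag{S17}$$

### S4.3 Proof of Theorem 3

If $\lambda\ge1$, (S17) gives $\mathrm{TV}\lesssim h$ for every fixed $T$. If $\lambda<1$ and $T=3$, then $|\mathcal A|\le3$, and (S15) and (S17) give
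$$\mathrm{TV}\lesssim h\min\{\sqrt m,\lambda^{-1/2}\}\lesssim h/\rho .$$
In either case, choosing $h=c_2\min\{1,\rho\}$ with $c_2$ small makes $\mathrm{TV}\le1/2$.

By (S13), for small $c_3$ the events $\{|\tilde\sigma^2/\sigma_0^2-1|<c_3h\}$ and $\{|\tilde\sigma^2/\sigma_h^2-1|<c_3h\}$ are disjoint. Their probabilities under $P_0$ and $P_h$, respectively, sum to at most $1+\mathrm{TV}\le3/2$. One of them is therefore at most $3/4$, which proves part 2 with $c=c_2c_3$. ∎
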